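# An Algorithm for Robust Feature Voting under Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Robust Feature Voting* (RFV) is an algorithm that learns weighted votes of feature partitions from adversarially corrupted examples. The features have $N$ cells in all, there are $K$ classes, and the instances come from an unknown mixture of $m$ arbitrary product distributions. RFV is shown to reach error $\varepsilon$ in time polynomial in $N$, $m$, $K$ and $1/\varepsilon$, even if a fraction $(\varepsilon/mK)^C$ of the examples has been replaced, where $C$ is an absolute constant. This noise rate does not depend on the number of features, the probabilities of the cells, or the sizes of the weights. The output is a tree with at most $m$ leaves, each holding a vote, so for $m=1$ it is a single vote. It is also shown that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that outputs a single vote can keep its error within a polylogarithmic factor of the noise rate, even for three independent uniform features.

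## 1 Introduction

Many concept descriptions store their knowledge one feature at a time. The values of each feature are divided into cells, every cell lends some support to the classes, and the class with the most support is predicted. We call such a description a *vote*. Naive Bayes classifiers, ensembles of decision stumps and linear classifiers on Boolean attributes are votes. So are the descriptions built by Classification by Feature Partitioning (CFP), due to Şirin and Güvenir [17].

CFP was proposed for domains in which the features bear on the class independently. It was meant to train cheaply, to accept unknown values and to tolerate noise, but its analysis treats only noise-free examples. This leaves open whether votes can be learned efficiently in such domains at a noise rate that does not vanish as features and cells are added.

Without an assumption on the instances this appears to be impossible [8]. For two classes and the uniform distribution on the Boolean cube, fully polynomial algorithms were found only recently [6, 10]. Feature partitions raise two further difficulties. First, cells may be arbitrarily rare and may carry enormous weights, so the total support for a class need not be concentrated. Second, features that are independent within each class, or within each hidden subclass, are usually strongly dependent overall. The instances then follow a mixture of product distributions, and no method is known for estimating such a mixture in time polynomial in the number of components.

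The RFV algorithm overcomes both difficulties. Suppose that the instances come from a mixture of $m$ distributions, in each of which any four features are independent. RFV learns a $K$-class vote to error $\varepsilon$ in fully polynomial time, although an adversary has replaced a fraction $(\varepsilon/mK)^C$ of the examples. The mixture is unknown and is never estimated. No separation between its components is assumed, and no margin. For $m=1$ the output is itself a vote; in general it is a tree with at most $m$ votes at its leaves. The constant $C$ is large and has not been optimized.

The central step is a linear program in which *every cell has its own margin and its own budget of slack*. A solution of the program is an accurate vote. If there is no solution, the certificate of infeasibility points to examples that can be deleted, at a cost which does not depend on the number of cells.

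Section 2 describes the algorithm. Section 3 proves its guarantee, and proves that a single vote cannot be learned with nearly linear error unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Section 4 discusses earlier work, and Section 5 states what remains open.

## 2 The RFV Algorithm

Feature $i$ has a finite set $V_i$ of *cells*. A cell may be a nominal value, an interval, or the symbol "unknown". The sets $V_i$ are disjoint and contain $N$ cells in all. An instance $x$ is the set of its cells, one per feature. We include a dummy feature with a single cell $v_0$.

A function is *additive* if it has the form $a(x)=\sum_{v\in x}a_v$, and we represent it by its coefficients. A function is *quadratic* if it is a sum of functions of at most two features each. A *vote* is a tuple $w=(w_1,\dots,w_K)$ of additive functions, where $K\ge2$. It predicts the class $c$ with the largest $w_c(x)$, ties going to the smallest index. A CFP description is the special case in which each cell gives the weight of its feature to at most one class. For an ordered pair $\alpha=(c,c')$ of distinct classes, put $w^\alpha=w_c-w_{c'}$.

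A *sample* is a finite list of labeled examples, all having the same positive mass. We write $v\in e$ when the instance of example $e$ contains $v$. For a measure $\nu$ on examples, $|\nu|$ is its total mass, $\nu(g)$ is the integral of $g$, $\nu(v)$ is the mass of the examples containing $v$, and $\nu(g\mid v)$ is the mean of $g$ over those examples. For a product distribution $Q$, we write $q_v$ for the probability of cell $v$, and $q(S)=\sum_{v\in S}q_v$. This sum may exceed one.

The procedure *fit* receives a sample $\mu$, a product distribution $Q$ with all $q_v>0$, and a parameter $0<\beta\le1/4$. It looks for a vote $w$ and slacks $\xi_\alpha(e,v)\ge0$ such that, for every $\alpha=(c,c')$ and every example $e$ of class $c$,

$$w^\alpha(e)+\sum_{v\in e}\xi_\alpha(e,v)\ \ge\ 1+\sum_{v\in e}\lambda_\alpha(v),\qquad\text{where}\quad \lambda_\alpha(v)=\frac1{\beta q_v}\sum_{e'\ni v}\mu(e')\,\xi_\alpha(e',v).\tag{1}$$

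The last sum is over the examples of class $c$.

As an illustration, let each of $n$ Boolean features be on with probability $1/n$, and let the class be the parity of the first feature that is on. The natural weights decrease geometrically. A mislabeled example decided by feature 1 then needs a slack exponentially larger than the margin of an example decided by feature $n$. A soft-margin program with one total slack would be ruled by that example. In (1) its slack can be charged to one cell, and it raises the required margin only for the examples in that cell.

If (1) is infeasible, Farkas' lemma gives a *certificate*. This consists of a nonempty set of pairs $\alpha=(c,c')$, with numbers $\omega_\alpha>0$ and probability measures $\nu_\alpha$ on the examples of class $c$, such that

$$\sum_\alpha\omega_\alpha\,\nu_\alpha(a^\alpha)=0\quad\text{for every vote }a,\tag{2}$$

$$\nu_\alpha(e)\le\frac{\mu(e)\,\nu_\alpha(v)}{\beta q_v}\quad\text{whenever }v\in e.\tag{3}$$

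Equation (2) comes from the free variables $w$, and (3) from the variables $\xi$. Lemma 3 will turn a certificate into a score $\tau$ on the examples, which is used as in Fig. 1.

```
fit(μ, Q, β):
begin
  while program (1) is infeasible
    compute a certificate and its score τ          {abort if τ = 0}
    delete one example, drawn with probability proportional to τ
  return the vote w of a solution of (1)
end
```
Figure 1: Learning one vote.

The procedure *split* (Fig. 2) supplies the samples and the product distributions for *fit*. It has a parameter $0<\delta<1$ and uses

$$\kappa=(\delta/8m)^2,\qquad R=40m^2/\kappa,\qquad B_1=28R^2/\delta,\qquad B=7mB_1^2.$$

```
split(μ, δ):
begin
  start with one leaf holding μ
  while some leaf holds a sample σ with |σ| ≥ 3δ for which some additive a
        has Σ_v σ(v) a_v² = 1 and min_c σ((a − c)²) ≥ 20R²
    t− = least t with σ(a ≤ t) ≥ δ
    t+ = greatest t with σ(a ≥ t) ≥ δ
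    if t+ − t− ≥ R
      then divide the leaf by the test a(x) ≤ t, with t uniform in (t−, t+)
                                           {abort if this makes m+1 leaves}
      else delete one example of σ, drawn in proportion to (a − t−)²
  foreach leaf, with sample σ
    if |σ| < 3δ
      then delete all of σ
      else Q = product distribution with q_v = σ(v)/|σ|    {now kept fixed}
           while some quadratic g has σ(g²) ≥ 2B·Q(g²) > 0
             delete one example of σ, drawn in proportion to g²
end
```
Figure 2: Dividing the training set.

To train on $M$ examples, RFV gives each of them mass $1/(2M)$ and runs *split* with $\delta=\varepsilon/(1000m)$. At each nonempty leaf it runs *fit* on $\sigma/(4B)$ and $Q$, with $\beta=(\delta/40BK^2)^2$. Cells with $q_v=0$ are left out and receive weight zero. An empty leaf receives any vote. To classify an instance, RFV follows the tests to a leaf and takes the vote stored there.

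Both loop conditions in Fig. 2 are eigenvalue problems, and they need only be solved within a factor of two. On exit we therefore rely on the bounds $40R^2$ and $4B$. Examples are deleted but never reweighted, so the numbers do not grow from round to round.

## 3 Theoretical Evaluation of the RFV

This section first analyzes *fit* on a fixed sample. It then analyzes *split*, combines the two, and ends with the lower bound. The constants hidden in $O(1)$ are absolute.

**Definition.** A sample $\mu$ is *dominated* by a product distribution $Q$ if $\mu(g^2)\le Q(g^2)$ for every quadratic $g$.

Domination survives the deletion of examples. It gives $|\mu|\le1$ and $\mu(v)\le q_v$, and the examples containing two distinct cells $u,v$ have mass at most $q_uq_v$. For additive $a$ it gives

$$\mu\big((a-Q(a))^2\big)\le\operatorname{Var}_Q(a)\le\sum_vq_va_v^2.\tag{4}$$

In particular, the examples that contain no cell of a set $S$ have mass at most $1/q(S)$.

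**Lemma 1.** If $\mu$ is dominated by $Q$ and $(w,\xi)$ solves (1), then $w$ misclassifies mass at most $5K^2\sqrt\beta$.

**Proof.** Fix $\alpha=(c,c')$ and omit it from $\lambda$ and $\xi$. Let $L=\beta^{-1/2}\ge2$ and
$$h(t)=\sum_vq_v\min\{\lambda(v)/t,\,1\}.$$
If $h(1)\le L$, take $t=1$. Otherwise take $t>1$ with $h(t)=L$.

In the second case, apply (4) with the coefficients $\min\{\lambda(v)/t,1\}$. It shows that the examples with $\sum_{v\in e}\lambda(v)<t$ have mass at most $L/(L-1)^2\le4/L$. Set these examples aside.

In both cases, the right side of (1) for a remaining example $e$ is at least $\max\{t,\lambda(v)\}$ for each $v\in e$. If such an example has class $c$ and $w^\alpha(e)\le0$, it follows that
$$\sum_{v\in e}\frac{\xi(e,v)}{\max\{t,\lambda(v)\}}\ge1.$$
The integral of the left side over class $c$ is $\beta h(t)\le\beta L$. Each pair therefore accounts for mass at most $4/L+\beta L=5\sqrt\beta$. $\Box$

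The next lemma shows that, apart from a bounded number of directions, every small change in the feature projections can be produced by a bounded change in the example weights.

Let $\nu$ be a probability measure satisfying (3). Let $\mathcal R$ be the space of vectors $\rho$, indexed by the cells with $\nu(v)>0$, such that $\sum_{v\in V_i}\nu(v)\rho_v=0$ for every $i$. Put

$$\|\rho\|_2^2=\sum_vq_v\rho_v^2,\qquad\|\rho\|=\max\{\|\rho\|_2,\|\rho\|_\infty\},\qquad\langle\rho,a\rangle=\sum_v\nu(v)\rho_va_v.$$

For a function $z$ on the examples, its *projection* $\Pi z\in\mathcal R$ is $(\Pi z)_v=\nu(z\mid v)-\nu(z)$. Call a cell *light* if $\nu(v)<\beta q_v/2$, and *heavy* otherwise.

**Lemma 2.** Let $\mu$ be dominated by $Q$, and let $\nu$ be as above.

(a) The light cells satisfy $\sum_{v\text{ light}}q_v\le2/\beta$.

(b) Every $z$ satisfies $\sum_{v\text{ heavy}}q_v(\Pi z)_v^2\le4\nu(z^2)/\beta^3$.

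(c) One can compute in polynomial time a subspace $W\subseteq\mathcal R$ of dimension $\beta^{-O(1)}$ with the following property. If $a$ is additive and $\langle W,a\rangle=0$, then
$$|\langle\rho,a\rangle|\le\beta^{-O(1)}\,\|\rho\|\,\nu(|a|)\quad\text{for all }\rho\in\mathcal R.$$

**Proof.** Taking $v=v_0$ in (3) gives $\nu\le\mu/\beta$. Hence, for quadratic $g$, and for additive $a$ not depending on the feature of $v$,

$$\nu(g^2)\le Q(g^2)/\beta,\qquad\nu(a^2\mid v)\le Q(a^2)/\beta.\tag{5}$$

The second inequality follows from (3) and domination, applied to the quadratic $\mathbf 1_va$.

(a) An example containing a light cell has $\nu(e)\le\mu(e)/2$. The other examples therefore have $\nu$-mass at least $1/2$, and so $\mu$-mass at least $\beta/2$. Now use the remark after (4).

(b) Let $\Phi_i$ be a $Q$-orthonormal basis of the mean-zero functions of feature $i$, and let $\Phi=\bigcup_i\Phi_i$. We have $(\Pi z)_v=\operatorname{Cov}_\nu(\mathbf 1_v,z)/\nu(v)$. The functions $\mathbf 1_v/\sqrt{q_v}$, for $v\in V_i$, are an orthonormal basis of the same space as $\Phi_i\cup\{1\}$. Thus

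$$\sum_{v\in V_i\text{ heavy}}q_v(\Pi z)_v^2\le\frac4{\beta^2}\sum_{\phi\in\Phi_i}\operatorname{Cov}_\nu(\phi,z)^2.\tag{6}$$

By (5) and the Cauchy–Schwarz inequality, $\operatorname{Cov}_\nu(a,z)^2\le\nu(z^2)/\beta$ for every unit vector $a$ in the span of $\Phi$. So $\sum_{\phi\in\Phi}\operatorname{Cov}_\nu(\phi,z)^2\le\nu(z^2)/\beta$, which proves (b).

(c) For $\rho\in\mathcal R$, let $z_\rho$ be the additive function with coefficients $\rho_v$, extended by zero. Let $z_\rho^{-i}$ omit feature $i$. Each of these functions $z$ has $\nu(z)=0$ and $\operatorname{Var}_Q(z)\le\|\rho\|_2^2$. By (5),
$$Q(z)^2=\big(\nu(z-Q(z))\big)^2\le\|\rho\|_2^2/\beta.$$
A second use of (5) gives

$$\nu\big((z_\rho^{-i})^2\mid v\big)\le2\|\rho\|_2^2/\beta^2\qquad(v\in V_i).\tag{7}$$

Define $A:\mathcal R\to\mathcal R$ by $\Pi z_\rho=\rho+A\rho$. Then $(A\rho)_v=\nu(z_\rho^{-i}\mid v)$ for $v\in V_i$. We bound the Hilbert–Schmidt norm of $A$ with respect to $\|\cdot\|_2$. By (a) and (7), the light rows contribute at most $4/\beta^3$ to its square.

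For the heavy rows, let $D$ be the matrix indexed by $\Phi$ with entries $\operatorname{Cov}_\nu(\phi,\psi)$ when $\phi,\psi$ belong to different features, and zero otherwise. The products $\phi\psi$ over such unordered pairs are orthonormal quadratics, and $\nu(g)^2\le Q(g^2)/\beta$ for every quadratic $g$. Hence $\sum\nu(\phi\psi)^2\le1/\beta$. In the same way $\sum\nu(\phi)^2\le1/\beta$. Therefore
$$\|D\|_F\le\sqrt{2/\beta}+1/\beta\le2/\beta.$$
Let $\hat\rho$ be the vector of coordinates of $z_\rho-Q(z_\rho)$ in $\Phi$, so that $|\hat\rho|\le\|\rho\|_2$. Applying (6) to each $z_\rho^{-i}$ gives
$$\sum_{v\text{ heavy}}q_v(A\rho)_v^2\le4\beta^{-2}|D\hat\rho|^2.$$
The heavy rows thus contribute at most $16/\beta^4$. With $H=5/\beta^2$, and using (7) for the maximum norm, we obtain

$$\|A\|_{HS}\le H,\qquad\|A\rho\|\le H\|\rho\|_2.$$

At most $64H^4$ singular values of $A$ exceed $1/(8H)$. By approximating their singular vectors, we find a subspace $E\subseteq\mathcal R$ of dimension at most $64H^4$ such that each $A\rho$ is within $\|\rho\|_2/(4H)$ of $E$ in $\|\cdot\|_2$. Put $W=A(E)$.

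Let $\|\rho\|\le1$ and $z=z_{\rho-A\rho}$. Then $\Pi z=\rho-A^2\rho$, and $A^2\rho$ is within $1/4$ of $W$ in the norm $\|\cdot\|$.

It remains to make $z$ bounded. Since $\|\rho-A\rho\|\le2H$, (7) gives $\nu(z^2\mid v)\le\beta^{-O(1)}$ for every $v$. Under $Q$, the function $z$ is a sum of independent terms bounded by $2H$, with variance at most $4H^2$ and mean at most $2H/\sqrt\beta$ in absolute value. So $Q(z^4)\le\beta^{-O(1)}$. As $z^2$ is quadratic, (5) gives $\nu(z^4)\le\beta^{-O(1)}$.

Let $\bar z$ be $z$ clipped to $[-t,t]$, so that $|z-\bar z|\le z^2/t$. The conditional bound gives $\|\Pi(z-\bar z)\|_\infty\le\beta^{-O(1)}/t$. Parts (a) and (b) then give a bound of the same form for $\|\Pi(z-\bar z)\|_2$. For a suitable $t=\beta^{-O(1)}$, both are at most $1/4$, and $\rho-\Pi\bar z$ is within $1/2$ of $W$.

Repeating the construction on the remainders and summing, we get $z^*$ with $\|z^*\|_\infty\le2t$ and $\rho-\Pi z^*\in W$. If $\langle W,a\rangle=0$, then
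$$|\langle\rho,a\rangle|=|\operatorname{Cov}_\nu(z^*,a)|\le4t\,\nu(|a|).\qquad\Box$$

The adversary can take complete control of a rare cell, and the target may give that cell any weight. The next proof deals with this by changing the target on such cells. The algorithm never needs to identify them.

**Lemma 3.** There are absolute constants $c_1$ and $c_2\ge c_1+1$ for which the following holds, with $r=(K/\beta)^{c_1}$ and $\theta=(\beta/K)^{c_2}$. Let $\mu_0$ be dominated by $Q$, and let some vote misclassify mass at most $\theta^3/2$. Then there is a set $Z'$ of examples, with $\mu_0(Z')\le2\theta$, such that any certificate for any subsample of $\mu_0$ yields in polynomial time a measure $\tau$ on that subsample with
$$|\tau|\le r,\qquad\tau(Z')\ge1/8.$$

**Proof.** Let $s$ be the given vote and $Z$ the set it misclassifies. By adding small constants to the classes, we may assume that $s$ has no ties.

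*The set $Z'$.* Let $T$ be the set of cells $v$ with $\mu_0(\mathbf 1_Z\mathbf 1_v)\ge\theta q_v$, and let $N_T(e)$ count the cells of $T$ in $e$. By the Cauchy–Schwarz inequality and domination,
$$\theta\,q(T)\le\mu_0(\mathbf 1_ZN_T)\le\sqrt{(\theta^3/2)\big(q(T)^2+q(T)\big)}.$$
Hence $q(T)\le\theta$. Let $Z'$ consist of $Z$ and all examples containing a cell of $T$. For $v\notin T$ we have $\mu_0(\mathbf 1_{Z'}\mathbf 1_v)\le\theta q_v+q(T)q_v\le2\theta q_v$. Since $v_0\notin T$, this gives $\mu_0(Z')\le2\theta$. By (3), every certificate satisfies

$$\nu_\alpha(Z'\mid v)\le2\theta/\beta\qquad(v\notin T,\ \nu_\alpha(v)>0).\tag{8}$$

*The score.* Call feature $i$ *ordinary* if the cells of $V_i$ that are heavy for every $\nu_\alpha$ have probability at least $1/2$ under $Q$. In that case let $\pi_i$ be the distribution of the feature under $Q$, conditioned on these cells. Call the other features *exceptional*, and let $\pi_i$ be their unconditioned distribution. By Lemma 2(a), there are at most $4K^2/\beta$ exceptional features.

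Let $\mathcal K$ be the space of votes $a$ that meet two conditions for every $\alpha$:

- $\langle W_\alpha,a^\alpha\rangle=0$, with the subspace and the pairing that Lemma 2 attaches to $\nu_\alpha$;
- $\sum_{v\in V_i}(\pi_i(v)-\nu_\alpha(v))\,a_v^\alpha=0$ for every exceptional $i$.

Choose $c_1$ so that $\mathcal K$ has codimension at most $r$. Define the seminorm $\|a\|_1=\sum_\alpha\omega_\alpha\nu_\alpha(|a^\alpha|)$, and let $\mathcal N$ be its null space.

We use a result of Awerbuch and Kleinberg [2]. For a compact set spanning $\mathbb R^d$, polynomially many linear optimizations over the set find $d$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. Apply this to the image of $\{\|a\|_1\le1\}$ in the quotient by $\mathcal K+\mathcal N$, where each optimization is a linear program. We get at most $r$ votes $b_k$ with $\|b_k\|_1\le1$, such that every $a$ with $\|a\|_1\le1$ can be written as

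$$a=a'+a''+\sum_k\gamma_kb_k,\qquad a'\in\mathcal K,\quad a''\in\mathcal N,\quad|\gamma_k|\le2.\tag{9}$$

Here $\|a'\|_1\le1+2r$. The score is
$$\tau(e)=\sum_k\sum_\alpha\omega_\alpha\,\nu_\alpha(e)\,|b_k^\alpha(e)|.$$
It satisfies $|\tau|\le r$, and it is computed without knowledge of $s$, $Z$ or $T$.

*Changing the target.* Let $s'$ minimize $\|\cdot\|_1$ among the votes whose coefficients agree with those of $s$ outside $T$. On the support of $\nu_\alpha$ outside $Z'$ we have $s'^\alpha=s^\alpha>0$. By (8), $\|s'\|_1>0$, and we scale so that $\|s'\|_1=1$.

Optimality gives functions $g_\alpha$ with $|g_\alpha|\le1$ and $g_\alpha s'^\alpha=|s'^\alpha|$ such that
$$U(a)=\sum_\alpha\omega_\alpha\nu_\alpha(g_\alpha a^\alpha)$$
vanishes on votes whose coefficients are supported on $T$. Also $U(s')=1$. By (2), we may replace $g_\alpha$ in this formula by $u_\alpha=g_\alpha-1$. This function is bounded by $2$ in absolute value and vanishes $\nu_\alpha$-almost everywhere outside $Z'$.

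*$U$ is small on $\mathcal K$.* Let $a\in\mathcal K$. For every class and every $v\in T\cap V_i$, replace the coefficient of $v$ by the $\pi_i$-average of the original coefficients on $V_i$. This does not change $U(a)$.

Fix $\alpha$, write $\nu=\nu_\alpha$ and $u=u_\alpha$, and put $m_i=\sum_{v\in T\cap V_i}\nu(u\mathbf 1_v)$. After the replacement, the term of $\alpha$ in $U(a)$ is $\omega_\alpha\sum_vf_va_v^\alpha$, where
$$f_v=\nu(u\mathbf 1_v)\,\mathbf 1[v\notin T]+m_i\pi_i(v)\qquad(v\in V_i).$$
For exceptional $i$, the definition of $\mathcal K$ lets us replace $\pi_i(v)$ by $\nu(v)$ in this formula. We then have $\pi_i(v)\le4\nu(v)/\beta$ for all features.

The $f_v$ sum to $\nu(u)$ over each $V_i$. So $f_v=\nu(v)(\nu(u)+\rho_v)$, where $\rho\in\mathcal R$ is given by
$$\rho_v=(\Pi u)_v\,\mathbf 1[v\notin T]-\nu(u)\,\mathbf 1[v\in T]+m_i\pi_i(v)/\nu(v).$$

We bound the three terms. By (8), we have $|\nu(u)|\le4\theta/\beta$ and $\nu(u^2)\le8\theta/\beta$, and $|(\Pi u)_v|\le8\theta/\beta$ for $v\notin T$. Lemma 2(a,b) now bounds both norms of the first term by $\sqrt\theta\,\beta^{-O(1)}$. Both norms of the second are at most $4\theta/\beta$. Since $|m_i|\le2q(T\cap V_i)/\beta$, both norms of the third are at most $8\theta/\beta^2$.

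Thus $\|\rho\|\le\sqrt\theta\,\beta^{-O(1)}$. We have $\sum_vf_va_v^\alpha=\nu(u)\nu(a^\alpha)+\langle\rho,a^\alpha\rangle$, so Lemma 2(c), summed over $\alpha$, gives
$$|U(a)|\le\sqrt\theta\,\beta^{-O(1)}\|a\|_1\qquad(a\in\mathcal K).$$

Choose $c_2$ so that the factor on the right is at most $1/(2+4r)$. Apply $U$ to the decomposition (9) of $s'$. Since $U(a'')=0$ and the $u_\alpha$ vanish outside $Z'$,
$$1=U(s')\le\tfrac12+4\tau(Z').\qquad\Box$$

**Theorem 1.** There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/2$, let $\mu$ be dominated by a given product distribution $Q$, and let some vote misclassify mass at most $(\varepsilon/K)^c$. Then *fit*, with $\beta=(\varepsilon/10K^2)^2$, runs in polynomial time and returns a vote whose expected misclassified mass in $\mu$ is at most $\varepsilon$.

**Proof.** Choose $c$ so that Lemma 3 applies with $\mu_0=\mu$. Each round deletes one example, which lies in $Z'$ with conditional probability at least $1/(8r)$. The expected deleted mass is therefore at most $8r\cdot2\theta\le\varepsilon/2$. By Lemma 1, the returned vote misclassifies mass at most $\varepsilon/2$ among the remaining examples. There are at most as many deletions as examples. $\Box$

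**Lemma 4.** Let $|\mu|\le1$. Suppose that $\mu$ consists of a set $Z$ of mass at most $\delta/2$ and of samples $\Gamma_1,\dots,\Gamma_m$ dominated by unknown product distributions $P_1,\dots,P_m$. Then, with probability at least $0.9$, *split* does not abort and deletes mass at most $160m\delta$. At every nonempty leaf, $\sigma/(4B)$ is dominated by that leaf's $Q$.

**Proof.** The last assertion is the exit condition of the final loop. To prove the rest, we give each component $j$ a *home* leaf, initially the root. Let $\sigma$ be the current sample at that leaf. Let $p_v^j$ be the probability of $v$ under $P_j$, and put
$$T_j=\{v:\sigma(v)<\kappa p_v^j\}.$$
Homes only move from a leaf to a child, so $T_j$ only grows.

An undeleted example of $\Gamma_j$ is *regular* if it lies in the home of $j$ and has no cell in $T_j$. All other undeleted examples are *stray*. If $\sum_v\sigma(v)a_v^2\le1$, let $\bar a_j=\sum_{v\notin T_j}p_v^ja_v$. Applying (4) with the coefficients on $T_j$ set to zero gives

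$$\sum_{e\in\Gamma_j\text{ regular}}\mu(e)\,(a(e)-\bar a_j)^2\le1/\kappa.\tag{10}$$

When the home of $j$ is divided, its new home is the side containing $\bar a_j$. Call the threshold *bad* if it lies within $1/\kappa$ of one of these centers. The probability that one of the first $m$ thresholds is bad is at most $m\cdot2m/(\kappa R)=1/20$. We follow the run only until the first bad threshold.

*Few examples ever become stray.* By (10), a division sends regular mass at most $\kappa$ of each component away from its home. The total is at most $m^2\kappa$.

Next, list the cells in the order in which they enter $T_j$. Take the shortest initial segment whose probabilities $p_v^j$ sum to at least $\kappa^{-1/2}$, or the whole list if there is none. A cell has mass below $\kappa p_v^j$ in the home at the moment it enters. The cells of the segment thus make stray a mass of at most $\kappa(\kappa^{-1/2}+1)$. Any further example made stray by $T_j$ avoids the segment. By the remark after (4), such examples have mass at most $\sqrt\kappa$.

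The mass that is ever stray is therefore at most
$$\delta/2+m^2\kappa+3m\sqrt\kappa<\delta.$$
Each side of a division has mass at least $\delta$, so it contains a regular example and is a home. Hence there are at most $m$ leaves, and the run does not abort.

*Deletions in the first loop.* Call a regular example *safe* if the regular examples of its component have mass at least $3\delta$. The mass that is ever present and unsafe is at most $\delta+3m\delta\le4m\delta$.

Consider a deletion step, in which $t_+-t_-<R$. A component with safe examples in this leaf has regular mass at least $\delta$ in $[t_-,t_+]$. By (10), $\bar a_j$ is within $(\kappa\delta)^{-1/2}\le R$ of that interval. The safe examples therefore contribute at most $2m/\kappa+8R^2\le10R^2$ to $\sigma((a-t_-)^2)$. This quantity is at least $20R^2$, so the deleted example is unsafe with probability at least $1/2$.

*Deletions in the final loop.* We now keep the set of safe examples fixed. A leaf of mass below $3\delta$ contains none. For any other leaf, let $\phi(x)$ be the vector of the basis functions $\Phi$ of its $Q$. For a unit vector $b$, the additive function $a=b\cdot\phi$ has $\sigma(a)=0$ and $\sum_v\sigma(v)a_v^2=|\sigma|\le1$. On exit from the first loop, therefore, $\sigma(a^2)\le40R^2$.

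Let component $j$ have safe examples in this leaf. Define $\psi(x)$ from $\phi(x)$ by setting the block of a feature to zero when its cell is in $T_j$ or has $q_v=0$. Under $P_j$, the blocks of $\psi$ are independent, and its covariance is at most $I/\kappa$. Its mean $\bar\psi$ satisfies $b\cdot\bar\psi=\bar a_j$. By (10), $3\delta\bar a_j^2\le80R^2+2/\kappa$. Thus $|\bar\psi|^2\le B_1$.

A quadratic can be written as $g=g_0+g_1\cdot\phi+\phi^{\mathsf T}G\phi$, where $G$ is symmetric with zero diagonal blocks. Then $Q(g^2)=g_0^2+|g_1|^2+2\|G\|_F^2$. Put $\psi'=\psi-\bar\psi$. On the regular examples of $\Gamma_j$, $g$ equals the quadratic
$$\big(g_0+g_1\cdot\bar\psi+\bar\psi^{\mathsf T}G\bar\psi\big)+\big(g_1+2G\bar\psi\big)\cdot\psi'+\psi'^{\mathsf T}G\psi'.$$
The three terms are orthogonal under $P_j$. Since $1/\kappa\le B_1$, their second moments are at most $3B_1^2$, $3B_1^2$ and $B_1^2$ times $Q(g^2)$. By domination, the safe examples of all components together contribute at most $B\,Q(g^2)$ to $\sigma(g^2)$. Again the deleted example is unsafe with probability at least $1/2$.

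The expected mass deleted before any bad threshold is thus at most $8m\delta$. Markov's inequality completes the proof. $\Box$

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$. Let the instances come from a mixture of $m$ distributions, in each of which any four features are independent, and let them be labeled by a $K$-class vote. Draw $M=\operatorname{poly}(N,m,K,1/\varepsilon)$ examples. Let an adversary inspect them and replace at most a fraction
$$\eta=(\varepsilon/mK)^C$$
by arbitrary labeled examples. Then RFV, given $m$ and $\varepsilon$, runs in time $\operatorname{poly}(N,m,K,1/\varepsilon)$. With probability at least $3/4$, it returns a tree of at most $m$ votes that disagrees with the target with probability at most $\varepsilon$. For $m=1$ it returns a single vote.

**Proof.** Let $P_j$ be the product of the marginals of component $j$. Call an example drawn from that component *rare* if it contains a cell with $p_v^j<\eta/N$. This has probability at most $\eta$.

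The quadratics have a $P_j$-orthonormal basis consisting of $1$, the functions $\phi$, and the products $\phi\psi$ over different features, as in Lemma 2. It has at most $N^2$ members, each bounded by $N/\eta$ on the examples that are not rare. Consider its empirical Gram matrix, counting only such examples from component $j$ and dividing by $M$. Since any four features are independent, the expectation of this matrix is at most $I$.

For polynomial $M$, Hoeffding's inequality, applied to each entry, gives the following with probability $0.99$: all $m$ matrices are at most $2I$, and at most $2\eta M$ examples are rare.

Let $Z$ consist of the rare and the inserted examples. With masses $1/(2M)$, the set $Z$ has mass at most $2\eta$, and the other examples of component $j$ are dominated by $P_j$. So Lemma 4 applies when $C$ is large.

We have $B=(m/\varepsilon)^{O(1)}$. Hence, for large $C$, Theorem 1 applies to $\sigma/(4B)$ at each leaf, with accuracy $\delta/(4B)$. The votes then misclassify expected mass at most $m\delta$ of the leaf samples, and at most $10m\delta$ with probability $0.9$. Counting the deleted examples as errors, the tree errs on at most a fraction $340m\delta=0.34\varepsilon$ of the training set. It therefore errs on at most a fraction $0.34\varepsilon+\eta\le\varepsilon/2$ of the original examples.

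The prediction of such a tree is determined by its shape and by the signs of at most $m+mK^2$ linear functions on $\mathbb R^N$. The error sets consequently have polynomial VC dimension. For polynomial $M$, with probability $0.99$, no tree has a true error exceeding its error on the original examples by more than $\varepsilon/2$. The failure probabilities sum to less than $1/4$. $\Box$

Theorem 2 covers several situations of interest for feature partitioning.

- *Arbitrary labels.* If the best vote has error at most $\eta/2$, the training set is, with high probability, a permitted corruption of one labeled by that vote. This includes the naive Bayes model, with $m=K$, when its Bayes error is at most $\eta/2$.
- *Unknown values.* Within each component, let the features be hidden independently, each with a probability that may depend on its own value. With "unknown" as a cell, the assumption on the instances still holds. Errors that the target makes because of hidden values count as noise.
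- *Continuous features.* Let the target use at most $k$ segments on each of $n$ features. Take interval cells that are single points or have probability at most $\eta/(4nk)$. The target then differs from a vote on these cells with probability at most $\eta/4$. When only labels are corrupted, the quantiles of a separate sample give polynomially many such cells.

As a function of the noise rate, the error in Theorem 2 is $mK\eta^{1/C}$. For a learner that returns a single vote, it cannot be lowered to $\eta\operatorname{polylog}(1/\eta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.** Fix $0<\gamma<1$. Consider two classes and three independent, uniformly distributed features, with labels on which some vote has error at most a given $\eta$. Suppose that an algorithm runs in time $\operatorname{poly}(N,1/\eta)$ and, with probability $3/4$, returns a vote of error at most $\eta\,2^{(\log(1/\eta))^{1-\gamma}}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

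**Proof.** Dinur and Safra [15] proved the following for every fixed $\gamma'>0$. Given a monotone formula of size $S$, it is NP-hard to approximate within a factor $2^{(\log S)^{1-\gamma'}}$ the least number of true variables that satisfy it.

*Inequalities.* Introduce an unknown $z_g$ for each gate and each variable. List each of the following inequalities $S+1$ times:

- $z_{\rm root}>0$;
- $z_h-z_g>0$, for each child $h$ of an AND gate $g$;
- $\sum_hz_h-z_g>0$, with the sum over the children of an OR gate $g$.

List $-z_x>0$ once for each variable $x$.

Given a satisfying assignment with $k$ true variables, give these the value $1$ and the others the value $-\zeta$. Give each AND gate the minimum of its children less $\zeta$, and each OR gate their sum less $\zeta$. For small $\zeta>0$, exactly $k$ inequalities fail. Conversely, if $k\le S$ inequalities fail, then all the repeated ones hold. The at most $k$ variables with $z_x>0$ then satisfy the formula.

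*Ordering the terms.* Substitute $z_k=y_k-y_0$, and add two unknowns $y_*$ and $y_\circ$. Rewrite an inequality with $\ell$ terms as follows. Replace each term $\pm z_k$ by the sequence $\pm y_k,\ +y_*,\ \mp y_0,\ +y_*$. Then append $+y_\circ$, then $2\ell$ copies of $-y_*$, and finally $-y_\circ$. The sum is unchanged.

Give length $3$ to $y_*$, length $1/2$ to $y_\circ$, and length $1$ to the other unknowns. The partial sums of the signed lengths begin and end at zero, and are otherwise all distinct.

*Instances.* The first feature has two cells $a_k^+,a_k^-$ for each unknown $y_k$. An inequality with terms $\sigma_iy_{k_i}$, $i=1,\dots,p$, has private cells $b_i$ in the second feature and $c_i$ in the third. Put $b_{p+1}=b_1$. Mark the instances
$$(a_{k_i}^{\sigma_i},b_i,c_i)\ \text{ as positive},\qquad(a_{k_i}^{-\sigma_i},b_{i+1},c_i)\ \text{ as negative}.$$

A two-class vote is the sign of an additive function $w$. Put $y_k=w_{a_k^+}-w_{a_k^-}$. The sum of $w$ over the positive instances of an inequality, less its sum over the negative ones, is $\sum_i\sigma_iy_{k_i}$. So each failed inequality forces an error.

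The $2p$ marked instances form a cycle on the private cells. For given $y$, the private coefficients can therefore give them any values with this alternating sum. They can all be classified correctly if the inequality holds, and all but one if it fails.

*The remaining labels.* Number the unknowns and the inequalities, and let $G$ be a sufficiently large integer. Define an additive function $t$ as follows. Give $a_k^-$ the coefficient $kG$, and give $a_k^+$ that coefficient plus the length of $y_k$. In inequality $j$, give $b_i$ the coefficient $jG^3$ plus the partial sum before term $i$. Choose the coefficient of $c_i$ so that $t$ vanishes on its positive instance. It then vanishes on its negative instance too.

Suppose $t(a,b,c_i)=0$. The size of $G$ forces $b$ to belong to the same inequality as $c_i$, and $a$ to be $a_{k_i}^+$ or $a_{k_i}^-$. Since the partial sums are distinct, the instance is marked. We may therefore label every unmarked instance by the sign of $t$. Adding a large multiple of $t$ to $w$ corrects all these instances and changes no marked one.

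Hence the least number of errors of a vote equals the optimum for the formula. A vote with $k$ errors yields a satisfying assignment with at most $k$ true variables; if $k>S$, take all variables true. The number $X$ of instances is polynomial in $S$. Run the learner with $\eta=k/X$ for $k=1,\dots,S$, and keep the best result. This gives an approximation factor $2^{(\log X)^{1-\gamma}}$, which is at most $2^{(\log S)^{1-\gamma/2}}$ for large $S$. $\Box$

## 4 Related Work

The closest earlier results, and the ideas borrowed from them, are the following.

**Feature Partitioning:** CFP [17] trains incrementally and adjusts one weight per feature. RFV keeps the cell-by-cell description, but it allows one weight per cell and class, and it trains in batch. The theorems above make no claim about the CFP update rule.

**Learning with Adversarial Noise:** The noise model of Theorem 2 is that of Bshouty, Eiron and Kushilevitz [5]. The general method of Kearns and Li [16] needs no assumption on the instances, but the noise rate it tolerates shrinks as the description grows. Polynomial regression gives nearly optimal error for halfspaces with label noise under product distributions and their mixtures [3]. The exponent of its running time grows with $1/\varepsilon$.

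**Halfspaces on the Cube:** For two classes and the uniform distribution, Chandrasekaran, Klivans, Stavropoulos and Vasilyan [6] find a halfspace of error $\eta^{\Omega(1)}$ in fully polynomial time. On Boolean features a vote is a linear classifier. The case $m=1$ of Theorem 2 therefore gives a guarantee of this form for arbitrary biases and any number of classes.

Diakonikolas, Iakovidis and Ma [10] reach error $O(\eta\log^5(1/\eta))$ on the uniform cube with a list of halfspaces. In that setting their error is much smaller than ours. They treat a few poorly conditioned directions separately, as Lemma 3 does. Their analysis uses tail and anti-concentration conditions that arbitrary product distributions lack. Theorem 3 rules out their error rate for single votes over large partitions, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Several Classes:** Fully polynomial robust learners for multiclass linear classifiers are known under Gaussian and log-concave distributions [11, 14]. They combine separately learned pairwise classifiers. In *fit*, all pairs share one set of weights.

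**Mixtures:** Estimating a mixture of $m$ product distributions on $n$ Boolean features has a statistical query lower bound of $n^{\Omega(\sqrt m)}$ [7]. RFV needs only a dominating product distribution at each leaf. Deleting examples in proportion to a squared deviation comes from robust estimation [12], and alternating deletion with division comes from multi-filtering [13]. Lemma 4 adapts these ideas to unknown cell probabilities of arbitrary size.

**Other Tools:** Compactness of conditional expectations between features is a classical assumption for additive models [4]. Lemma 2 proves a quantitative form of it for certificates. Scores built from a well-conditioned basis are used in $\ell_1$ regression [9]. The hardness of approximately minimizing the number of violated linear inequalities goes back to [1]. The additional step in Theorem 3 is the embedding into a completely labeled uniform grid.

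## 5 Conclusion

Votes of feature partitions can be learned in fully polynomial time from adversarially corrupted examples, under any mixture of $m$ product distributions. The tolerated noise rate is a fixed power of $\varepsilon/mK$, however many features there are and however rare their cells. For independent features the learned description is again one vote.

Three questions remain open. The exponent $C$ obtained here is large, and Theorem 3 does not determine its best value. For $m>1$ the output is a tree of votes, and we do not know whether a single vote can always be found. Finally, RFV may solve many linear programs for each deleted example, and it has not been evaluated empirically. It would be valuable to obtain the same guarantee at a training cost close to that of CFP.
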